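# An O(ε⁻²) Bound for Augmented Lagrangian Line Searches in Successive Quadratic Programming with Bounded Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many Successive Quadratic Programming (SQP) codes search an augmented Lagrangian in the variables and multipliers together. The penalty parameter needed for descent can be unbounded, so complexity results that rest on a bounded parameter do not apply.

We assume feasible subproblems, bounded multipliers, uniformly bounded and uniformly positive definite matrices, Lipschitz derivatives and an objective bounded below. With the standard penalty update and backtracking, the SQP step then falls below ε within O(ε⁻²) function evaluations. This order is sharp, and it holds although the penalty parameter may reach order ε⁻². For bounded iterates, a Łojasiewicz inequality gives a smaller bound.

We also give an adaptive penalty rule that keeps the O(ε⁻²) bound. For twice continuously differentiable problems and the slack form of the merit function, it eventually takes full steps whenever the iterates converge and the directions are superlinear. The multipliers need not be unique or convergent, and no strict complementarity or second order condition is used.

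## 1. INTRODUCTION

Consider the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\tag{1.1}$$

with continuously differentiable $f:R^n\to R$, $g:R^n\to R^m$ and $h:R^n\to R^k$. The SQP method of Wilson (1963), Han (1977) and Powell (1978) obtains a direction $d_i$ at $x_i$ from

$$\min_d\ \nabla f(x_i)^Td+\tfrac12d^TB_id\quad\text{s.t.}\quad g(x_i)+\nabla g(x_i)^Td\le0,\quad h(x_i)+\nabla h(x_i)^Td=0.\tag{QP}$$

A line search on an exact penalty function gives global convergence, but may reject good steps near a solution (Maratos, 1978).

Cuthrell and Biegler (1983) searched a nondifferentiable augmented Lagrangian instead. Their main result, Theorem 3.2, states that accumulation points satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ) are Kuhn–Tucker points, provided the penalty parameter α always gives descent. It contains no rate. Their Theorem 3.3 states that one finite α gives descent throughout. The examples in Section 5 show that descent alone does not prevent cycling, and that no finite α need exist.

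Schittkowski (1981, 1983) studied a differentiable augmented Lagrangian. The work closest to ours is that of Gill, Murray, Saunders and Wright (1992), whose merit function underlies the codes NPSOL and SNOPT. They proved convergence with possibly unbounded α under linear independence and strict complementarity assumptions; see also Murray and Prieto (1995). These results are asymptotic.

Bounds of order ε⁻² are known for SQP methods analyzed through an exact penalty function (Facchinei et al., 2021; Curtis, O'Neill and Robinson, 2024). There, a constraint qualification keeps the penalty parameter bounded. We know of no such bound for the joint search in variables and multipliers considered here.

Acceptance of full steps was proved by Powell and Yuan (1986) and, without strict complementarity, by Facchinei (1997). Related results are due to Bonnans (1989) and Berahas, Bollapragada and Shi (2024). These analyses concern solutions with a unique multiplier.

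Section 2 describes the line search. Section 3 replaces the qualitative convergence theorem by an explicit evaluation bound, under assumptions (A1)–(A3) stated there. For Lipschitz derivatives it has the same order as that of steepest descent without constraints. We then improve the bound under a Łojasiewicz inequality and study full steps at degenerate solutions. Section 4 gives an algorithm for the penalty parameter, and Section 5 gives examples.

## 2. AUGMENTED LAGRANGIAN LINE SEARCHES

Write $c=(g,h)$, $c^+=(g_+,h)$, $y=(u,v)$ and $L(x,y)=f(x)+y^Tc(x)$. Let $J$ be the Jacobian of $c$, and let $S=R^m_+\times\{0\}\subset R^{m+k}$. Norms are Euclidean. We drop the iteration index $i$ when possible.

The solution $d$ of (QP) and any chosen multiplier $\bar y=(\bar u,\bar v)$ satisfy

$$\nabla_xL(x,\bar y)=-Bd,\qquad \bar s:=-(c+Jd)\in S,\qquad \bar u\ge0,\qquad \bar y^T\bar s=0.\tag{2.1}$$

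If $d=0$, then $x$ is a Kuhn–Tucker point and we stop. Otherwise put

$$\xi=\bar y-y,\qquad b=d^TBd,\qquad \bar L=L(x,\bar y).$$

By (2.1), $\nabla f^Td=-b+\bar y^Tc$. The next iterate is

$$(x_{i+1},y_{i+1})=(x_i,y_i)+\lambda_i(d_i,\xi_i),\qquad 0<\lambda_i\le1.$$

We start with $u_0\ge0$ and a penalty parameter $\alpha_{-1}=a>0$. The rules below keep $\alpha_i\ge a$.

Define

$$\Phi(x,y,s,\alpha)=f(x)+y^T(c(x)+s)+\tfrac\alpha2\|c(x)+s\|^2.$$

We treat two line search functions together.

*Form I* (Cuthrell and Biegler). Take $s=((-g)_+,0)$ and

$$\varphi(\lambda,\alpha)=L^*(x+\lambda d,y+\lambda\xi,\alpha),\qquad L^*=f+y^Tc^++\tfrac\alpha2\|c^+\|^2.$$

*Form II*, the slack form (Gill et al., 1992). Take $s=((-g-u/\alpha_{i-1})_+,0)$, which minimizes $\Phi(x,y,\cdot,\alpha_{i-1})$ over $S$, and

$$\varphi(\lambda,\alpha)=\Phi(x+\lambda d,\ y+\lambda\xi,\ s+\lambda(\bar s-s),\ \alpha).$$

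In both forms let $r=c+s$. Its equality components are $h$, and its inequality components satisfy

$$\max\{g_j,-u_j/a\}\le r_j\le(g_j)_+.\tag{2.2}$$

Set

$$V(\alpha)=\varphi(0,\alpha)=f+y^Tr+\tfrac\alpha2\|r\|^2,\qquad \Delta(\alpha)=b+\bar y^Ts-2\xi^Tr+\alpha\|r\|^2.$$

In Form II, $-\Delta$ is the slope of $\varphi$ at $\lambda=0$. In Form I it is the upper bound on the slope used by Cuthrell and Biegler. Substitution gives

$$V(\alpha)=\bar L+\bar y^Ts-\xi^Tr+\tfrac\alpha2\|r\|^2=\bar L+\tfrac12\left(\Delta(\alpha)-b+\bar y^Ts\right).\tag{2.3}$$

For a fixed $\delta\in(0,\frac12)$, the Armijo inequality is

$$\varphi(\lambda,\alpha)\le V(\alpha)-\delta\lambda D(\alpha),\qquad D(\alpha)=\max\{\Delta(\alpha),b/2\}.\tag{AI}$$

Each iteration is of one of two kinds.

**Ordinary iteration.** If $\Delta(\alpha_{i-1})\ge b/2$, keep $\alpha_i=\alpha_{i-1}$. Otherwise $r\ne0$, and we make a *raise*:

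$$\alpha_i=\max\{2\alpha_{i-1},\ 2\|\xi\|/\|r\|\}.$$

This is the update of Gill et al. (1992), and it ensures $\Delta(\alpha_i)\ge b/2$. Starting from $\lambda=1$, replace $\lambda$ by any number in $[\lambda/10,\lambda/2]$ until (AI) holds with $\alpha_i$.

**Reset.** Take $\lambda_i=1$ and any $\alpha_i$ for which (AI) holds and

$$2^{\nu_i+1}a\le\alpha_i\le\frac1{\|r\|+\|d\|^2},\tag{2.4}$$

where $\nu_i$ is the number of earlier resets.

Resets are optional. Unless stated otherwise, the results of Section 3 cover both forms and any mixture of the two kinds of iteration.

## 3. CONVERGENCE OF AUGMENTED LAGRANGIAN LINE SEARCHES

We assume the following throughout.

**(A1)** On a convex set containing all $x_i$ and $x_i+d_i$, we have $f\ge f_{\rm low}$, and $\nabla f$ and $J$ have a nondecreasing modulus of continuity $\omega$, with $\omega(t)\to0$ as $t\to0$.

**(A2)** The $B_i$ are symmetric and $\beta I\preceq B_i\preceq\bar\beta I$, where $0<\beta\le1$.

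**(A3)** Every (QP) is feasible, and $\|y_0\|,\|\bar y_i\|\le M$, where $M\ge1$.

Then $\|y_i\|\le M$, $u_i\ge0$ and $\|\xi_i\|\le2M$.

**Remark 3.1**

If $\{x_i\}$ is bounded, then $\{d_i\}$ is bounded by (2.1), (A2) and (A3), so (A1) is automatic. If in addition the derivatives are locally Lipschitz, we may take $\omega(t)=Kt$.

For bounded iterates, the multiplier bound holds under a standard condition: at each accumulation point, $\nabla h$ has full rank and the linearized constraints can be satisfied with strict inequalities. At a feasible point this is MFCQ.

We begin with the stepsize. The important feature of the first lemma is that α enters only through its square root.

**Lemma 3.1**

Let $\kappa=(1-2\delta)/30$, $\alpha>0$ and $\Delta(\alpha)\ge b/2$. Then (AI) holds for each $\lambda\in(0,1]$ with

$$\omega(\lambda\|d\|)\le\kappa\min\left\{\beta\|d\|/M,\ \sqrt{\beta/\alpha}\right\}.$$

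**Proof**

Put $w=\omega(\lambda\|d\|)$, $E=\lambda\|d\|w$ and $e=c(x+\lambda d)-c-\lambda Jd$. Then $\|e\|\le E$, and the linearization error of $f$ is also at most $E$.

In Form II the residual at the trial point is $(1-\lambda)r+e$. In Form I, (2.1) gives

$$0\le g(x+\lambda d)_+\le(1-\lambda)g_++(e_g)_+,\qquad h(x+\lambda d)=(1-\lambda)h+e_h.$$

The inequality components of $y+\lambda\xi$ are nonnegative. Hence, in both forms,

$$\varphi(\lambda,\alpha)\le f+\lambda\nabla f^Td+(1-\lambda)(y+\lambda\xi)^Tr+\tfrac\alpha2(1-\lambda)^2\|r\|^2+R,$$

where $R=(1+M+\alpha\|r\|)E+\alpha E^2/2$. Inserting $\nabla f^Td=-b+\bar y^Tr-\bar y^Ts$ gives

$$\varphi(\lambda,\alpha)-V\le-\left(\lambda-\tfrac{\lambda^2}2\right)\Delta-\tfrac{\lambda^2}2(b+\bar y^Ts)+R\le-\tfrac12\lambda\Delta+R.$$

The definition of $\Delta$ implies $(\alpha\|r\|)^2\le\alpha\Delta+4M\alpha\|r\|$. Therefore $\alpha\|r\|\le4M+\sqrt{\alpha\Delta}$. Since $\Delta\ge\beta\|d\|^2/2$,

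$$\frac R{\lambda\Delta}\le\frac{12Mw}{\beta\|d\|}+w\sqrt{\frac{2\alpha}\beta}+\frac{\alpha w^2}\beta\le12\kappa+\sqrt2\kappa+\kappa^2\le\tfrac12-\delta.\qquad∎$$

In particular, backtracking terminates.

Next we measure the cost of changing α. Call a raise or a reset a *change*, and write

$$V_i=V_i(\alpha_i),\qquad D_i=D_i(\alpha_i),\qquad \rho_i=\tfrac12(\alpha_i-\alpha_{i-1})_+\|r_i\|^2.$$

For raises, estimates of the type (3.1) appear in Gill et al. (1992).

**Lemma 3.2**

At every change,

$$\alpha_i\|r_i\|\le8M,\qquad \alpha_i\|d_i\|^2\le64M^2/\beta.\tag{3.1}$$

At a raise, also $\alpha_i\bar y_i^Ts_i\le32M^2$. Moreover, $\sum_i\rho_i^p<\infty$ for every $p>0$, and

$$V_{i+1}\le V_i-\delta\lambda_iD_i+\rho_{i+1},\tag{3.2}$$

$$\delta\sum_i\lambda_iD_i\le\Gamma:=V_0(a)-f_{\rm low}+129M^2/a.\tag{3.3}$$

**Proof**

At a reset, (3.1) follows from (2.4). At a raise,

$$b/2+\bar y^Ts+\alpha_{i-1}\|r\|^2<2\|\xi\|\|r\|.$$

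Thus $\alpha_{i-1}\|r\|<2\|\xi\|$, and so $\alpha_i\|r\|\le4\|\xi\|\le8M$. Multiplying the displayed inequality by $\alpha_i$ gives $\alpha_i(b/2+\bar y^Ts)\le32M^2$. This proves the bounds at a change.

Label each change by $(\nu,t)$, where $\nu$ counts the resets so far and $t$ counts the raises since the last reset, or since the start if there was none. The current change is included in these counts. The labels are distinct, and the new parameter is at least $2^{\nu+t}a$. By (3.1),

$$\rho_i\le32M^2/\alpha_i\le32M^2\,2^{-\nu-t}/a.$$

At all other iterations $\rho_i=0$. Hence $\sum\rho_i^p<\infty$ and $\sum\rho_i\le128M^2/a$.

We have $V_{i+1}(\alpha_i)\le\varphi_i(\lambda_i,\alpha_i)$. This is an equality in Form I, and in Form II it holds because $s_{i+1}$ is a minimizer. Together with (AI), it gives (3.2).

Finally, $\varphi_i(\lambda_i,\alpha_i)\ge f_{\rm low}-M^2/(2a)$, and summation gives (3.3). ∎

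We can now state the main result. A *trial point* costs one evaluation of $f,g,h$. Each iteration also needs one evaluation of the derivatives and one quadratic program.

**Theorem 3.1**

Assume (A1)–(A3), let $0<\varepsilon\le a^{-1/2}$, and put

$$\tau=\sup\left\{t\in(0,\varepsilon]:\ \omega(t)\le\frac{\kappa\beta\varepsilon}{8M}\right\}.$$

If $\|d_i\|\ge\varepsilon$ for all $i<N$, then

$$N\le\frac{20\,\Gamma}{\delta\beta\,\varepsilon\tau}.$$

The number of trial points in these iterations is at most $3+\log_2(\varepsilon/\tau)$ times the right hand side.

In particular, if $\omega(t)=Kt$, both counts are $O(\varepsilon^{-2})$. The constant depends only on $K$, $M$, $\beta$, $\delta$, $a$ and $V_0(a)-f_{\rm low}$.

**Proof**

For $i<N$, either $\alpha_i=a$ or $\alpha_i$ was set at a change where $\|d\|\ge\varepsilon$. By (3.1),

$$\alpha_i\le64M^2/(\beta\varepsilon^2).\tag{3.4}$$

The minimum in Lemma 3.1 is therefore at least $\beta\varepsilon/(8M)$. It follows that every stepsize rejected in an ordinary iteration satisfies $\lambda\|d_i\|\ge\tau$.

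Let $n_i$ be the number of trial points in iteration $i$. Since also $\|d_i\|\ge\tau$, both kinds of iteration satisfy

$$\lambda_i\|d_i\|\ge\tau/10,\qquad n_i\le2+\log_2(\|d_i\|/\tau).\tag{3.5}$$

Thus $\lambda_iD_i\ge\beta\tau\|d_i\|/20$, and (3.3) yields

$$\sum_{i<N}\frac{\|d_i\|}\varepsilon\le\frac{20\,\Gamma}{\delta\beta\,\varepsilon\tau}.$$

Each summand is at least one, which bounds $N$. By (3.5), $n_i\le(3+\log_2(\varepsilon/\tau))\|d_i\|/\varepsilon$, which bounds the number of trial points.

If $\omega(t)=Kt$, then $\tau=\varepsilon\min\{1,\kappa\beta/(8MK)\}$. ∎

**Remark 3.2**

(a) When $\|d\|<\varepsilon$, the pair $(x,\bar y)$ is an approximate Kuhn–Tucker pair. By (2.1), $\|\nabla_xL(x,\bar y)\|\le\bar\beta\varepsilon$ and $\|c^+\|\le\|J\|\varepsilon$. Also $|g_j|\le\|J\|\varepsilon$ whenever $\bar u_j>0$.

(b) The order is sharp. Take $n=1$, no constraints, $B_i=1$, $x_0=0$ and $\varepsilon\le1$. Let $f'=-\varepsilon$ up to $x=1/\varepsilon$, and let $f'$ then rise to zero with slope one. Here $K=1$ and $f(0)-\inf f\le2$, yet at least $\lfloor\varepsilon^{-2}\rfloor$ iterations are needed. Even without constraints, no first order method has a better dimension-free order (Carmon et al., 2020).

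(c) For Hölder derivatives, $\omega(t)=Kt^\mu$ with $0<\mu\le1$, the theorem gives $O(\varepsilon^{-(1+\mu)/\mu})$ iterations.

(d) The proof uses the multiplier bound only for $i<N$. For linear ω it gives $N=O(M^3\varepsilon^{-2})$. In that case $\inf_i\|d_i\|=0$ even if the multipliers grow, provided $\|\bar y_i\|=o(i^{1/3})$.

Global convergence now follows. From here on, the run is assumed infinite.

**Theorem 3.2**

Every accumulation point of $\{x_i\}$ is a Kuhn–Tucker point. If $\{x_i\}$ is bounded, then $d_i\to0$. If $\omega(t)=Kt$, then $\sum\lambda_i=\infty$.

**Proof**

Suppose an accumulation point $x^*$ is not a Kuhn–Tucker point. Then there is an $\varepsilon>0$ such that $\|d_i\|\ge\varepsilon$ whenever $\|x_i-x^*\|\le2\varepsilon$, since otherwise we could pass to the limit in (2.1).

At these indices $\|x_{i+1}-x_i\|\le2\lambda_iD_i/(\beta\varepsilon)$, and the sum of these quantities is finite by (3.3). Once a sufficiently late iterate lies within $\varepsilon$ of $x^*$, all later iterates therefore stay within $2\varepsilon$. This gives $\inf\|d_i\|>0$, contrary to Theorem 3.1.

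Next let a subsequence converge to a Kuhn–Tucker point with multiplier $y^*$. Since $y^{*T}\bar s\ge0$,

$$\beta\|d\|^2\le-\nabla f^Td+\bar y^Tc\le\|\nabla_xL(x,y^*)\|\|d\|-y^{*T}c+M\|c^+\|.$$

Hence $d_i\to0$ along the subsequence, which proves the second claim.

Finally, there are infinitely many $i$ with $\|d_i\|=\min_{l\le i}\|d_l\|\le a^{-1/2}$. At each of them, apply (3.5) with $\varepsilon=\|d_i\|$. For linear ω this bounds $\lambda_i$ below by a positive constant. ∎

For the next result let $F=f+M\|c^+\|$, and let $\partial F$ be its limiting subdifferential. We say that $F$ has *Łojasiewicz exponent* θ at $x^*$ if

$$|F(z)-F(x^*)|^\theta\le C\,{\rm dist}(0,\partial F(z))\quad\text{for all $z$ near $x^*$}.\tag{3.6}$$

A continuous subanalytic function has such an exponent $\theta<1$ at each critical point (Bolte, Daniilidis and Lewis, 2007, Theorem 3.1). This applies to $F$ when the data are analytic or semialgebraic. One $\theta\in[\frac12,1)$ then serves on any compact set of critical points.

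Bolte and Pauwels (2016) and Wang and Petra (2023) used inequalities of this kind for exact penalty SQP methods whose parameter is eventually constant. Here the parameter may diverge, and the merit values need not be monotone.

**Theorem 3.3**

Suppose that all iterations are ordinary, $\{x_i\}$ is bounded, and the derivatives are locally Lipschitz. Suppose that (3.6) holds with $\theta\in[\frac12,1)$ at every accumulation point. Then, as $\varepsilon\to0$, the number of trial points before $\|d_i\|<\varepsilon$ first occurs is

$$O\!\left(\log^2(1/\varepsilon)\right)\ \text{ if }\theta=\tfrac12,\qquad O\!\left(\varepsilon^{-(2-1/\theta)}\log(1/\varepsilon)\right)\ \text{ if }\theta>\tfrac12.$$

The constants may depend on the run. Moreover, $\{x_i\}$ converges.

**Proof**

Put $q=1/(2\theta)\in(\frac12,1]$, and let $C$ denote positive constants independent of $i$ and $\varepsilon$. Let $K>0$ be a Lipschitz constant for the derivatives on a sufficiently large ball, and set $K_1=(1+M)K$. Here $D_i=\Delta_i(\alpha_i)$, and $d_i\to0$ by Theorem 3.2.

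*i) The values $\bar L_i$.* We pass to a nearby, almost critical point, as in Drusvyatskiy and Lewis (2018). Let $z$ minimize $F(z)+2K_1\|z-x\|^2$ over $\|z-x\|\le1$. We have $F\ge L(\cdot,\bar y)$ and $F(x+d)\le\bar L+K_1\|d\|^2$. For large $i$, therefore,

$$\bar L-\bar\beta\|d\|\|z-x\|+K_1\|z-x\|^2\le F(z)+2K_1\|z-x\|^2\le\bar L+3K_1\|d\|^2.$$

Hence $\|z-x\|\le C\|d\|$ and $|F(z)-\bar L|\le C\|d\|^2$. The minimizer is eventually interior, so ${\rm dist}(0,\partial F(z))\le C\|d\|$.

It follows that every accumulation point is critical for $F$. By (3.6), $F$ is locally constant on the set of accumulation points. This set is compact, and it is connected because $x_{i+1}-x_i\to0$. So $F$ has a single value $f^*$ there, and (3.6) holds uniformly nearby. Applying it at $z$ gives

$$|\bar L_i-f^*|\le C\|d_i\|^{2q}\le CD_i^q.\tag{3.7}$$

After enlarging $C$, this holds for all $i$.

*ii) A modified merit value.* Define the running average

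$$H_0=1,\qquad H_{i+1}=(1-\lambda_i)H_i+\lambda_iD_i.$$

Linearization and (2.1) give

$$F(x_{i+1})\le(1-\lambda_i)F(x_i)+\lambda_i\left(\bar L_i+K_1\|d_i\|^2\right).$$

Using (3.7) and the concavity of $t^q$, we obtain by induction $F(x_i)-f^*\le CH_i^q$.

By (2.2), $\bar y^Tr\le M\|c^+\|$, so $0\le\bar y^Ts\le F(x)-\bar L$. Then (2.3) gives

$$\bar L_i+\tfrac12(D_i-b_i)\le V_i\le\tfrac12\left(\bar L_i+F(x_i)+D_i\right).$$

Since $V_i$ is bounded above by Lemma 3.2, $D_i$ and $H_i$ are bounded. Set

$$G_i=D_i+H_i,\qquad W_i=V_i-f^*+\tfrac\delta2H_i.$$

The preceding bounds, $b_i\le2D_i$ and (3.2) yield

$$|W_i|\le CG_i^q,\qquad W_{i+1}\le W_i-\tfrac\delta2\lambda_iG_i+\rho_{i+1}.\tag{3.8}$$

*iii) Counting.* Let $N$ be the first index with $\|d_N\|<\varepsilon$. A *block* is a maximal string of iterations with the same α. By (3.4), only $O(\log(1/\varepsilon))$ blocks begin before $N$.

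Put $\pi_i=\max\{1,\sqrt{\alpha_i}\|d_i\|\}$. Lemma 3.1 gives $\lambda_i\ge1/(C\pi_i)$ and $n_i\le C\pi_i$.

Consider first the iterations with $\pi_i>1$. For these, $n_i\le C\alpha_i\lambda_iD_i$. If there are finitely many raises, there are finitely many such iterations, because $d_i\to0$. Otherwise, apart from a fixed initial segment, each block runs from a raise $l$ to just before the next raise $l'$.

At any raise, Lemma 3.2, (2.3) and (3.7) give $|V_l-f^*|\le C\alpha_l^{-q}$. Thus

$$\delta\sum_{l\le i<l'}\lambda_iD_i\le V_l-V_{l'}+\rho_{l'}\le C\alpha_l^{-q}.$$

For $l<N$, the iterations of this block with $\pi_i>1$ therefore use at most $C\alpha_l^{1-q}\le C\varepsilon^{2q-2}$ trial points.

Now consider $i<N$ with $\pi_i=1$, so that $n_i\le C$. Within a block, $W_i$ decreases. Unless $i$ ends the block, (3.8) gives

$$W_i-W_{i+1}\ge\max\{\varepsilon^2,|W_i|^{1/q}\}/C.$$

In one block, at most $2+C\varepsilon^{2q-2}$ such indices have $|W_i|\le\varepsilon^{2q}$. For any $t>0$, at most $2+Ct^{1-1/q}$ have $t<|W_i|\le2t$.

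Sum over $t=2^p\varepsilon^{2q}$, $p=0,1,\dots$, up to $\sup|W_i|$. The total per block is $O(\varepsilon^{2q-2})$ if $q<1$, and $O(\log(1/\varepsilon))$ if $q=1$. Multiplying by the number of blocks proves the bounds.

*iv) Convergence.* We adapt the usual Łojasiewicz length argument. Let $\psi(t)={\rm sign}(t)|t|^{1-\theta}$. On the interval $[W_i-\frac\delta2\lambda_iG_i,\ W_i]$ we have $|t|\le CG_i^q$, so $\psi'\ge G_i^{-1/2}/C$ almost everywhere there. Also $\psi(t+\rho)\le\psi(t)+2\rho^{1-\theta}$ for $\rho\ge0$. By (3.8),

$$\|x_{i+1}-x_i\|\le C\lambda_iG_i^{1/2}\le C\left(\psi(W_i)-\psi(W_{i+1})+2\rho_{i+1}^{1-\theta}\right).$$

The right hand side has bounded partial sums by Lemma 3.2. ∎

### Local Superlinear Convergence

We now show that a superlinear direction satisfies (AI) with $\lambda=1$ for a penalty parameter of controlled size. The limit may be degenerate, and the multipliers need not converge.

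**Theorem 3.4**

In addition to (A1)–(A3), suppose that:

1) $f,g,h$ are twice continuously differentiable;

2) $x_i\to x^*$ and $\|x_i+d_i-x^*\|=o(\|x_i-x^*\|)$;

3) either Form II is used, or Form I is used and $\nabla^2g_j(x^*)\succeq0$ for each $j$ with $g_j(x^*)=0$.

Then $T_i:=\|r_i\|+\|d_i\|^2\to0$. Moreover, let $\sigma_i\ge0$ satisfy $\sigma_iT_i\to0$. For all large $i$ there is an $\alpha\in[\sigma_i,1/T_i]$ for which (AI) holds with $\lambda=1$.

**Proof**

By 2), $\|d\|/\|x-x^*\|\to1$. Let $f^*=f(x^*)$, and let Λ be the polyhedron of Kuhn–Tucker multipliers at $x^*$. We call the equalities, and the inequalities with $g_j(x^*)=0$, *active*.

For large $i$ the inactive components of $\bar y_i$ vanish. All accumulation points of $\{\bar y_i\}$ lie in Λ. By convexity,

$${\rm dist}(y_{i+1},\Lambda)\le(1-\lambda_i)\,{\rm dist}(y_i,\Lambda)+\lambda_i\,{\rm dist}(\bar y_i,\Lambda).$$

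Since $\sum\lambda_i=\infty$ by Theorem 3.2, we get ${\rm dist}(y_i,\Lambda)\to0$. Now (2.2) gives $r_i\to0$, so $T_i\to0$. All $o(\cdot)$ terms below are independent of α.

*i) The value after a full step.* We have $L(x^*,\bar y)=f^*$ and, by (2.1), $\nabla_xL(x^*,\bar y)=O(\|d\|)$. Hence 2) gives $L(x+d,\bar y)=f^*+o(\|d\|^2)$.

Let $e=c(x+d)-c-Jd=O(\|d\|^2)$. In Form II,

$$\varphi(1,\alpha)=L(x+d,\bar y)+\tfrac\alpha2\|e\|^2.$$

In Form I, $\varphi(1,\alpha)$ exceeds this expression by at most $\sum_j\bar u_j(-e_j)_+$, which is $o(\|d\|^2)$ by 3). In both cases

$$\varphi(1,\alpha)\le f^*+C\alpha\|d\|^4+o(\|d\|^2).\tag{3.9}$$

*ii) A nearby multiplier.* We shall prove

$$V(0)\ge f^*+\tfrac12\Delta(0)-o(T),\qquad V(0)\ge f^*+\tfrac12b-o(T).\tag{3.10}$$

It suffices to prove this along a further subsequence of any given subsequence. We may thus assume that each ratio $\bar u_j/\|d\|$ is either bounded or tends to infinity. Let $Z$ be the set of indices of the first kind.

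The polyhedron $\{y\in\Lambda:u_j=0\text{ for }j\in Z\}$ is nonempty, since it contains the accumulation points of $\bar y$ along the subsequence. The vector $\bar y$ violates its defining linear system by $O(\|d\|)$. By Hoffman (1952), the distance to the solution set of a consistent linear system is at most a constant times the violation. So this polyhedron contains a point $\hat y=(\hat u,\hat v)$ with

$$\eta:=\bar y-\hat y=O(\|d\|).$$

The vector η is supported on the active constraints. For $j\in Z$ we have $\eta_j\ge0$, and for the other inequalities $\eta_j=o(\hat u_j)$. Therefore

$$\eta^Ts\ge-o(1)\,\hat y^Ts.\tag{3.11}$$

*iii) The first inequality in (3.10).* Since $\nabla_xL(x^*,\bar y)=J(x^*)^T\eta$,

$$\nabla_xL(x^*,\bar y)^T(x-x^*)=\eta^Tc+O(\|d\|^3)=-\eta^Ts+o(T).$$

Also $\nabla_xL(x,\bar y)^T(x-x^*)=b+o(\|d\|^2)$. The trapezoidal rule for $L(\cdot,\bar y)$ between $x^*$ and $x$ has error $o(\|d\|^2)$, and it gives

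$$\bar L=f^*+\tfrac12b-\tfrac12\eta^Ts+o(T).\tag{3.12}$$

By (2.3), $V(0)=f^*+\frac12\Delta(0)+\frac12\hat y^Ts+o(T)$. Since $\hat y^Ts\ge0$, the first inequality follows.

*iv) The second inequality in (3.10).* Let $\tilde y$ be the projection of $y$ onto Λ, and put $\gamma(z)=(\tilde y-\hat y)^Tc(z)$. Since $y-\tilde y\to0$,

$$V(0)=L(x,\tilde y)+\tilde y^Ts+o(T)=\bar L-\eta^Tc+\gamma(x)+\tilde y^Ts+o(T).$$

By (3.12), this becomes

$$V(0)=f^*+\tfrac12b+\gamma(x)+\left(\tilde y^Ts+\tfrac12\eta^Ts\right)+o(T).\tag{3.13}$$

Both γ and its gradient vanish at $x^*$. Taylor expansion and 2) give $\gamma(x)=O(\|d\|^2)$ and

$$-\gamma(x)+o(\|d\|^2)=\gamma(x)+\nabla\gamma(x)^Td=-(\tilde y-\hat y)^T\bar s\le\hat y^T\bar s=-\eta^T\bar s.$$

The active components of $\bar s=e-c(x+d)$ are $o(\|d\|)$. Hence $\gamma(x)\ge-o(\|d\|^2)$.

Furthermore,

$$\hat y^Ts=\tilde y^Ts+\gamma(x)-(\tilde y-\hat y)^Tr=\tilde y^Ts+O(T).$$

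By (3.11), the term in parentheses in (3.13) is at least $(1-o(1))\tilde y^Ts-o(T)\ge-o(T)$. This proves (3.10).

*v) The choice of α.* Adding $\alpha\|r\|^2/2$ to (3.10) gives

$$V(\alpha)\ge f^*+\tfrac12\max\{\Delta(\alpha),P\}-o(T),\qquad P:=b+\alpha\|r\|^2.$$

The maximum is at least $D(\alpha)$. With (3.9), there are positive $\zeta_i\to0$ such that, for all $\alpha\ge0$,

$$\varphi(1,\alpha)-V(\alpha)+\delta D(\alpha)\le-(\tfrac12-\delta)P+C\alpha\|d\|^4+\zeta T.\tag{3.14}$$

Take $\chi=\max\{\sqrt\zeta,\sigma T\}\to0$ and $\alpha=\chi/T$. For large $i$ this α lies in $[\sigma,1/T]$.

One of $\|d\|^2$ and $\|r\|$ is at least $T/2$, so $P\ge\chi T/4$ for large $i$. Consequently

$$\zeta T\le\chi^2T\le4\chi P,\qquad \alpha\|d\|^4\le\chi\|d\|^2\le\chi P/\beta.$$

The right hand side of (3.14) is therefore eventually negative. ∎

## 4. AN ALGORITHM FOR CHOOSING THE PENALTY PARAMETER

Cuthrell and Biegler proposed solving the Armijo inequality for α. Condition (2.4) is a safeguard under which this idea keeps the bound of Theorem 3.1. Its doubling lower bound resembles the device that limits penalty reductions in SNOPT (Gill, Murray and Saunders, 2005).

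After solving (QP) and forming $s$ and $r$, proceed as follows.

a) Compute the value of α prescribed for an ordinary iteration, and evaluate $f,g,h$ at $x+d$.

b) If (AI) holds for this α and $\lambda=1$, accept both as an ordinary iteration.

c) Otherwise, if some α in the range (2.4) satisfies (AI) with $\lambda=1$, make a reset with that α.

d) Otherwise, complete the ordinary iteration by backtracking.

The quantities $\varphi(1,\alpha)$, $V(\alpha)$ and $\Delta(\alpha)$ are affine in α. Step c) thus amounts to solving two scalar linear inequalities on an interval. It needs no further function evaluation or quadratic program.

**Theorem 4.1**

Under (A1)–(A3), Theorems 3.1 and 3.2 hold for this algorithm. If conditions 1)–3) of Theorem 3.4 also hold, then $\lambda_i=1$ for all large $i$, and $x_i\to x^*$ Q-superlinearly.

**Proof**

Every iteration is ordinary or a reset, which gives the first claim.

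For the second, put $\sigma_i=2^{\nu_i+1}a$. If $\sigma_iT_i\to0$, Theorem 3.4 shows that step d) is eventually never reached. If there are finitely many resets, this limit follows from $T_i\to0$.

Suppose there are infinitely many resets. After a sufficiently late one, the inactive components of $y_i$ are zero and remain zero. By (2.2), $T_i=O(\|x_i-x^*\|)$. For large $i$, condition 2) gives

$$\|x_{i+1}-x^*\|\le\left(1-\tfrac34\lambda_i\right)\|x_i-x^*\|.$$

An ordinary iteration leaves σ unchanged and does not increase the error. A reset doubles σ and divides the error by at least four. Hence $\sigma_iT_i\to0$. ∎

## 5. ILLUSTRATIONS OF THE LINE SEARCH

We take $\delta=0.1$. The first three examples have only an equality constraint, so the two forms coincide.

**i) The penalty parameter can diverge on a regular problem.**

Let $f=\frac23x^2$, $h=x+x^2$, $B_i=1$ and $x_0>0$, and use ordinary iterations. Then

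$$x+d=\frac{x^2}{1+2x}\in(0,x),\qquad \bar y=-\frac x3+O(x^2).$$

Assumptions (A1)–(A3) hold, so $x_i\to0$ by Theorem 3.2.

We have $\Delta\ge b/2=x^2/2+O(x^3)$. By (2.3),

$$V=\tfrac12\Delta-\tfrac16x^2+O(x^3)\ge\left(\tfrac16-o(1)\right)\Delta.$$

Since $\alpha r^2\le\Delta+O(x)$, we also have $\varphi(1,\alpha)=O(x^3+\alpha x^4)=o(\Delta)$. Full steps are therefore eventually taken.

Then $\xi_i\sim x_{i-1}/3$ and $r_i\sim x_{i-1}^2$. Descent requires

$$\alpha>\frac{2\xi_ir_i-b_i}{r_i^2}\sim\frac2{3x_{i-1}}\to\infty.$$

So the finite bound asserted in Theorem 3.3 of Cuthrell and Biegler need not exist.

**ii) The order of growth in (3.1) is attained.**

Let $f=0$, $h=x^2$ and $x_0>0$, and use ordinary iterations. Then $d=-x/2$ and $\bar y=B/4$. Choose $B_i=4$ if $y_i>2$, and $B_i=20$ otherwise. Assumptions (A1)–(A3) hold with linear ω, although MFCQ fails.

Since $\sum\lambda_i=\infty$, the second choice occurs infinitely often. At those iterations $\Delta(\alpha)=(2y-5+\alpha x^2)x^2$, which forces $\alpha_i\ge1/(4\|d_i\|^2)$.

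**iii) Descent alone permits cycling.**

Using the cubic of Chamberlain (1979), with $x=(t,z)$, let

$$f=2t^3-2t^2-t,\qquad h=z+2t^2-t^3,\qquad B_i=I,\qquad y_0=0.$$

At both points below, the multiplier of (QP) is zero.

| $x$ | $d$ | α | Δ | $V$ | $\varphi(1,\alpha)$ |
|---|---|---|---|---|---|
| $(0,0)$ | $(1,0)$ | 1 | 1 | 0 | −1/2 |
| $(1,0)$ | $(-1,0)$ | 3 | 4 | 1/2 | 0 |

Both directions give descent and both full steps satisfy (AI), so the iterates cycle. The origin is feasible and satisfies MFCQ, but is not a Kuhn–Tucker point. Some restriction on the changes of α is therefore necessary.

**iv) The role of condition 3) for Form I.**

Let $f=t+\frac32z^2$ and $g=-t-z^2$, with solution at the origin. Take $x=(-z^2,z)$ with $z\neq0$ small, and $B={\rm diag}(1,1-4z^2)$. Then $x+d=(z^2,0)$, so the step reduces the error quadratically.

Both points are feasible. Hence $L^*$ rises from $z^2/2$ to $z^2$ for every multiplier and every α.

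## Conclusions

Under (A1)–(A3) with Lipschitz derivatives, the augmented Lagrangian line search has the sharp evaluation complexity O(ε⁻²), even when its penalty parameter diverges. Two facts explain this. The guaranteed step length decays only like $\alpha^{-1/2}$, and the increases in the merit function caused by changes of α are summable.

The adaptive rule of Section 4 keeps this bound and, under the conditions of Theorem 3.4, accepts superlinear directions at degenerate solutions. The improved bounds of Theorem 3.3 are proved only for the standard update, and the full step result only for the adaptive rule. Inconsistent subproblems are not treated, and we do not address which quasi-Newton updates satisfy (A2) or produce superlinear directions.
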